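# Law of Iterated Logarithm, Efficiency and Strong Consistency in Poisson Regression with an Unknown Mixing Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Poisson regression with a multiplicative random effect of unknown distribution, fitted by unrestricted nonparametric maximum likelihood. The covariates are i.i.d. and bounded, with nonsingular covariance. The true mixing distribution has all moments finite, its posterior mean grows at most linearly in the count, and it either has an absolutely continuous component or is a point mass. This includes the gamma, lognormal and inverse Gaussian laws. We prove that the estimator of the regression coefficients is almost surely asymptotically linear in the efficient score. Asymptotic normality, Wilks' theorem and exact laws of iterated logarithm follow. A penalty of $c\log\log n$ per covariate selects the simplest correct model almost surely if $c>1$. It fails to do so if $c<1$ and some covariate is redundant.

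**2020 Mathematics Subject Classifications:** 62G20, 62J12, 62F12, 60F15

**Key Words and Phrases:** Law of iterated logarithm; Mixed Poisson regression; Nonparametric maximum likelihood; Semiparametric efficiency; Model selection

## 1. Introduction

Counts are usually more variable than a Poisson regression allows, because some of the variables that affect them are not recorded. A standard remedy is to multiply the Poisson mean by a random effect. Since the law of an unrecorded variable is rarely known, it is often estimated together with the regression coefficients by nonparametric maximum likelihood. The method goes back to Kiefer and Wolfowitz [8]. It was brought into econometrics by Heckman and Singer [7] and applied to count regression in [3] and [1]. In practice covariates are then chosen by comparing maximized likelihoods.

For ordinary Poisson regression such comparisons have a firm basis. Qian [13] proved a law of iterated logarithm for the maximum likelihood estimator (MLE), and deduced strong consistency for penalties of order between $\log\log n$ and $n$. Other generalized linear models are treated in [14, 18]. Qian suggested that the theory should extend to Poisson mixtures with a dispersion parameter. We consider the problem in which the whole mixing distribution is unknown.

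Consistency in such models is classical [8]. As far as we know, neither a root-$n$ rate nor a limit distribution has been established for the joint MLE in mixed Poisson regression. Pseudo-likelihood estimators [5] are root-$n$ consistent, but in general they are not efficient. The efficiency results of van der Vaart [16] concern mixtures in which the efficient score is the score of an actual submodel, and the profile likelihood theory of [12] requires approximately least favourable submodels. In our model the efficient score has no closed form in general, and the fitted mixing distribution is discrete even when the true one is continuous. Without covariates more is known. Lambert and Tierney [9] proved asymptotic normality of fitted probabilities for a class of mixing laws, Shen and Wu [15] obtained Hellinger rates under moment conditions, and Zhang and Volgushev [19] treated finitely supported mixing laws. Local Hellinger bounds are given in [11], and our Lemma 6 uses the same localizing perturbation.

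In this paper we obtain an almost sure quadratic expansion of the profile likelihood, for bounded i.i.d. covariates and the mixing laws specified in section 3. The maximization involves no sieve, penalty or compactness restriction. The main new ingredient is a regularity theorem for the efficient score. It is proved by applying an inequality of Gårding type to the operator that describes binomial thinning. Section 2 sets up the model and section 3 states the results. The proofs are in section 4 and the appendix, and section 5 discusses what remains open.

## 2. Model Selection in Mixed Poisson Regression Model

Let $(x_i,y_i)$, $i\ge1$, be independent copies of $(x,y)$, where $x\in\mathbb R^p$ is bounded. An unobserved variable $U\ge0$ has law $G_0$ and is independent of $x$. Given $(x,U)$, the count $y$ is Poisson with mean $Ue^{x^\top\beta_0}$. The intercept is absorbed in the scale of $U$.

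Write $\mathrm{Po}(y;z)=e^{-z}z^y/y!$. For a finite signed measure $\mu$ on $[0,\infty)$ put
$$f_\mu(y|\lambda)=\int \mathrm{Po}(y;u\lambda)\,d\mu(u).$$
Let $f_{\beta,G}(y|x)=f_G(y|e^{x^\top\beta})$ and $f_0=f_{\beta_0,G_0}$. The log-likelihood and the profile log-likelihood are
$$\ell_n(\beta,G)=\sum_{i=1}^n\log f_{\beta,G}(y_i|x_i),\qquad \ell_n(\beta)=\max_G\ell_n(\beta,G),$$
where $G$ ranges over all probability measures on $[0,\infty)$. The maximum is attained [10]. Every maximizer $G$ is supported on $[0,\max_i y_ie^{-x_i^\top\beta}]$, and differentiating towards a point mass gives
$$D(u):=\frac1n\sum_{i=1}^n\frac{\mathrm{Po}(y_i;ue^{x_i^\top\beta})}{f_{\beta,G}(y_i|x_i)}-1\le0\qquad(u\ge0).\tag{1}$$

A model is a subset $\alpha$ of $\{1,\dots,p\}$, of size $p_\alpha$. Let $\ell_n^*(\alpha)$ be the supremum of $\ell_n(\beta)$ over all $\beta$ that vanish outside $\alpha$, and let $\hat\beta(\alpha)$ be the $\alpha$-subvector of any maximizer. The model is *correct*, written $\alpha\in\mathscr A_c$, if it contains $\alpha_0=\{j:\beta_{0j}\ne0\}$. Otherwise we write $\alpha\in\mathscr A_w$. We select a model by minimizing
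$$S(\alpha)=-\ell_n^*(\alpha)+C_np_\alpha,\qquad C_n\ge0.\tag{2}$$
The criterion is *strongly consistent* if almost surely it selects $\alpha_0$ for all large $n$.

To describe the information, put $t=t(x)=e^{x^\top\beta_0}$, and let $t_-$ and $T$ be the essential infimum and supremum of $t$. Let $(Y_r)_{r\ge0}$ be a Poisson process with random rate $U$, independent of $x$. We may take $y=Y_t$. Put $N=Y_T$. Given $(x,N,U)$, the count $y$ is binomial$(N,t/T)$, and this law does not involve $U$.

Write $u_y(t)=E(U|Y_t=y)$. The score for $\beta$ is
$$s(x,y)=x\{y-t\,u_y(t)\}.$$
Let $B\phi=E\{\phi(N)|x,y\}$. Let $\mathscr H$ be the $L^2$ closure of the functions $B\phi$ with $\phi$ finitely supported, and let $\Pi$ be the orthogonal projection on $\mathscr H$. Define, coordinatewise,
$$\tilde s=s-\Pi s,\qquad \tilde I=E(\tilde s\tilde s^\top),\qquad Z_n=\sum_{i=1}^n\tilde s(x_i,y_i).$$
Since $\mathscr H$ contains the constants, $E\tilde s=0$. We denote by $Z_{n\alpha}$ and $\tilde I_\alpha$ the subvector and submatrix indexed by $\alpha$.

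## 3. Conditions and Main Results

We use the following conditions.

(C.1). $x$ is bounded and $\mathrm{Cov}(x)$ is nonsingular.

(C.2). $P(U>0)>0$, and $EU^m<\infty$ for every $m$.

(C.3). $u_y(t)\le C(1+y)$ for all $y\ge0$ and $t\in[t_-,T]$.

(C.4). $G_0$ has a nonzero absolutely continuous component, or is a point mass.

Condition (C.3) is clear when $U$ is bounded. It also holds when $G_0$ has a nonincreasing density on some half-line $(u_1,\infty)$. Indeed, the posterior law of $U$ given $U>u_1$ is then stochastically smaller than a gamma$(y+1,t)$ law conditioned to exceed $u_1$, so $u_y(t)\le u_1+(y+1)/t$. Condition (C.3) is also preserved under finite mixing. Hence (C.2) to (C.4) hold for the gamma, lognormal, inverse Gaussian and Weibull laws, for their finite mixtures, and for their zero-inflated versions.

When $G_0$ has an absolutely continuous component, the proof of Lemma 4 shows that $\mathscr H$ is the closure of the functions
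$$Ab=E\{b(U)|x,y\},\qquad b\text{ bounded}.$$
Thus $\tilde s$ is the efficient score, and $\tilde I^{-1}$ is the semiparametric variance bound.

When $G_0$ is a point mass or a gamma law, $\tilde s$ is explicit. Put $\omega=(1+t\,\mathrm{Var}\,U/EU)^{-1}$ and $\bar x=E(xt\omega)/E(t\omega)$. Then $y-tu_y(t)=\omega(y-tEU)$ is a constant multiple of $B(N-TEU)$, and $(x-\bar x)\omega(y-tEU)$ has conditional mean zero given $N$. Therefore
$$\tilde s=(x-\bar x)\,\omega\,(y-tEU).\tag{3}$$
This is the efficient score for the slopes in Poisson or negative binomial regression. In these two cases Theorem 1 shows that estimating the whole mixing distribution costs nothing asymptotically.

**Theorem 1.** *Suppose (C.1) to (C.4) hold. Then $\tilde I$ is nonsingular. For every nonempty $\alpha\in\mathscr A_c$, almost surely $\hat\beta(\alpha)$ exists for all large $n$, and for every $\gamma>0$*
$$\hat\beta(\alpha)-\beta_0(\alpha)=n^{-1}\tilde I_\alpha^{-1}Z_{n\alpha}+O\{n^{-1/2}(\log n)^{-\gamma}\}\quad a.s.\tag{4}$$
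*Consequently $\sqrt n\{\hat\beta(\alpha)-\beta_0(\alpha)\}$ converges in distribution to the centred normal law with covariance $\tilde I_\alpha^{-1}$, and*
$$\limsup_{n\to\infty}\frac{|\hat\beta(\alpha)-\beta_0(\alpha)|}{\sqrt{2n^{-1}\log\log n}}=\lambda_{\min}(\tilde I_\alpha)^{-1/2}\quad a.s.$$

**Theorem 2.** *Under (C.1) to (C.4), let $\alpha\subsetneq\alpha'$ be correct models. Then $2\{\ell_n^*(\alpha')-\ell_n^*(\alpha)\}$ converges in distribution to $\chi^2$ with $p_{\alpha'}-p_\alpha$ degrees of freedom, and*
$$\limsup_{n\to\infty}\frac{\ell_n^*(\alpha')-\ell_n^*(\alpha)}{\log\log n}=1\quad a.s.$$
*Both statements remain true with $\ell_n(\beta_0)$ in place of $\ell_n^*(\alpha)$ and $0$ in place of $p_\alpha$.*

**Theorem 3.** *Under (C.1) and (C.2), every $\alpha\in\mathscr A_w$ satisfies*
$$\limsup_{n\to\infty}n^{-1}\{\ell_n^*(\alpha)-\ell_n(\beta_0,G_0)\}<0\quad a.s.$$

Together these results locate the smallest strongly consistent penalty. It is the one found by Hannan and Quinn [6] for autoregressions, although each model here has an infinite-dimensional nuisance parameter.

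**Theorem 4.** *Suppose (C.1) to (C.4) hold. If $C_n=o(n)$ and $\liminf C_n/\log\log n>1$, then criterion (2) is strongly consistent. In particular BIC is strongly consistent. If $\limsup C_n/\log\log n<1$ and $p_{\alpha_0}<p$, then almost surely a model other than $\alpha_0$ is selected infinitely often.*

*Proof.* We have $\ell_n^*(\alpha_0)\ge\ell_n(\beta_0,G_0)$. By Theorem 3, a penalty of order $o(n)$ eventually prefers $\alpha_0$ to every wrong model. By Theorem 2, a larger correct model gains at most $(1+o(1))\log\log n$ in log-likelihood, while its penalty is larger by at least $C_n$. This proves the first assertion. For the second, apply Theorem 2 to $\alpha_0$ and a model with one more covariate. ∎

## 4. Proof of the Results

The proof rests on two approximations of $\tilde s$, constructed in Lemma 4. The first is a score whose likelihood equation is nearly satisfied by the MLE, because of (1). The second is a bounded function that has mean zero at $\beta_0$ under every mixing distribution. Their difference is small enough to absorb the logarithmic factors in a weighted Hellinger bound for the MLE.

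We write $P_n$ and $P_0$ for empirical and true expectation. In an expression $E\sum_y$, the expectation is over $x$. Put
$$\|a\|_{(m)}^2=P_0\{(1+y)^{2m}a^2\},\qquad\|a\|=\|a\|_{(0)},\qquad d_H^2(f,f')=E\sum_y(\sqrt f-\sqrt{f'})^2.$$
The inner product of $L^2(P_0)$ is $\langle\cdot,\cdot\rangle$. A subscript $t$ on a norm or inner product means that it is taken under $\pi_t(y)=P(Y_t=y)$. Positive constants $c,C$ may depend on the true model and on fixed exponents $m,q$. Vector-valued functions are treated one coordinate at a time.

For $t\in[t_-,T]$ we have
$$(y+1)\pi_t(y+1)=tu_y\pi_t(y),\qquad u_{y+1}-u_y=\frac{\mathrm{Var}(U|Y_t=y)}{u_y},\qquad \pi_t(y)\ge \frac{c^{y+1}}{y!}.\tag{5}$$
In particular (C.3) gives $\pi_t(y+1)\le C\pi_t(y)$.

Define lower triangular operators on sequences by
$$\mathcal T_\theta g(j)=\sum_{y\le j}\binom jy\theta^y(1-\theta)^{j-y}g(y),\qquad L_tg(y)=y\{g(y)+\eta g(y-1)\},$$
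where $\eta=(T-t)/t$. For $t\le t'$ we have $E\{g(Y_t)|Y_{t'}\}=\mathcal T_{t/t'}g(Y_{t'})$. Induction on $q$ gives
$$L_t^qg(y)=y^qg(y)+\sum_{i=1}^qc_i(y)g(y-i),\qquad0\le c_i(y)\le C\eta y^q,\tag{6}$$
with $c_i(y)=0$ for $y<i$.

**Lemma 1.**

*(i). $\mathcal T_\theta\mathcal T_{\theta'}=\mathcal T_{\theta\theta'}$ and $\mathcal T_{t/T}L_tg(j)=j\,\mathcal T_{t/T}g(j)$. If $0<\theta\le3/2$, then $\|\mathcal T_\theta g\|_\infty\le\sum_y3^y|g(y)|$.*

*(ii). $\sum_y\{\sqrt{f_G(y|\lambda)}-\sqrt{f_G(y|\lambda')}\}^2\le(\sqrt\lambda-\sqrt{\lambda'})^2\int u\,dG$.*

*(iii). If $n\ge3$, $|\theta-1|\log n\le1/2$ and $y(\theta-1)^2\log n\le1$, then $\mathrm{Po}(y;\theta z)\le e^6\{\mathrm{Po}(y;z)+n^{-5}\}$ for all $z\ge0$.*

*(iv). If $J\ge4$, $y\le J$ and $\theta$ is complex with $|\theta-1|\le J^{-1/2}$, then $|\mathrm{Po}(y;\theta z)|\le e^2$ for all $z\ge0$.*

Fix a compact interval $\Lambda\subset(0,\infty)$ that contains $e^{x^\top\beta}$ and $e^{x^\top\beta}+1$ whenever $|\beta-\beta_0|\le1$. Call two pairs $(\beta,G)$ and $(\beta',G')$ *$J$-close* if $|\beta-\beta'|\le n^{-20}$ and
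$$|f_G(y|\lambda)-f_{G'}(y|\lambda)|\le n^{-20}\qquad(y\le J+1,\ \lambda\in\Lambda).$$

**Lemma 2.** *Let $\log n\le J\le\sqrt n$. Let $F=F_{\beta,G}(x,y)$ be bounded functions indexed by a set of pairs with $|\beta-\beta_0|\le1$. Suppose that functions with $J$-close indices differ by at most $n^{-2}$. Then, with probability at least $1-n^{-3}$, all these functions satisfy*
$$P_nF\le\log P_0e^F+CJ^2/n,\tag{7}$$
$$|(P_n-P_0)F|\le C\{\|F\|J/\sqrt n+\|F\|_\infty J^2/n+n^{-2}\}.\tag{8}$$

Lemmas 1 and 2 are proved in the appendix. We apply Lemma 2 to $O(\log n)$ families for each $n$, so its conclusions hold almost surely for all large $n$. In each application $F$ vanishes for $y>J$ and has Lipschitz constant at most $n^{11}$ as a function of the mixture probabilities. Since $|\partial_\lambda f_G(y|\lambda)|\le C(1+y)$ on $\Lambda$, the closeness hypothesis then holds.

The next lemma is the regularity theorem.

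**Lemma 3.** *Assume (C.1) to (C.3). Let $a_k=B\phi_k$ be the projection of $s$ on $\{B\phi:\phi(j)=0\text{ for }j>k\}$. Then for every $m$, $\|\tilde s\|_{(m)}<\infty$ and $\|a_k-\Pi s\|_{(m)}\to0$. Moreover $|\phi_k(j)|\le Ce^{j^2}$ and $|\tilde s(x,y)|\le Ce^{y^2}$ almost everywhere.*

*Proof.* Let $\phi$ be finitely supported and put $B_t\phi(y)=E\{\phi(N)|Y_t=y\}$. For every sequence $g$,
$$\langle B_t\phi,g\rangle_t=E\{\phi(N)\mathcal T_{t/T}g(N)\}.\tag{9}$$
By Lemma 1(i), it follows that
$$\langle B_t(j^q\phi),g\rangle_t=\langle B_t\phi,L_t^qg\rangle_t.\tag{10}$$

We first prove a pointwise bound. Since $P(t\ge2T/3)>0$, there is $t'\in[2T/3,T]$ with $\|B_{t'}\phi\|_{t'}\le C\|B\phi\|$. Let $1_j$ be the indicator of $\{j\}$. By (9), $\pi_t(j)B_t\phi(j)=\langle B_{t'}\phi,\mathcal T_{t/t'}1_j\rangle_{t'}$. Lemma 1(i) and (5) now give
$$|B_t\phi(j)|\le Ce^{j^2}\|B\phi\|\qquad(t_-\le t\le T).\tag{11}$$
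Since $B_T\phi=\phi$ and $a_k\to\Pi s$ in $L^2$, this proves the last two assertions.

Next fix an integer $m\ge1$ and put $q=2m$. We claim that $a=B\phi$ satisfies
$$\langle L^qa,a\rangle\ge\tfrac12\|a\|_{(m)}^2-C\|a\|^2,\tag{12}$$
where $L$ acts as $L_{t(x)}$ for each $x$. Use (6), the inequality $vv'\ge-(v-v')^2/4$, and $\pi_t(y+1)\le C\pi_t(y)$. They give
$$\langle L_t^qa,a\rangle_t\ge\sum_yy^q\pi_t(y)a(y)^2-C\eta\,\mathcal E_t,$$
where
$$\mathcal E_t=\sum_y(1+y)^q\pi_t(y+1)\{a(y+1)-a(y)\}^2\le C\|a\|_{(m),t}^2.$$
Choose $\delta>0$ so small that the term $C\eta\,\mathcal E_t$ is at most $\frac14\|a\|_{(m),t}^2$ for $t\ge T-\delta$.

Suppose now that $t<T-\delta$, and take $t'\in[T-\delta/2,T]$. Put $d=t'-t$, $\xi=Y_{t'}-Y_t$ and $F=B_{t'}\phi(Y_{t'})$. The process $(Y_r)$ is Markov, so $a(y)=E(F|Y_t=y)$. The posterior of $U$ given $Y_t=y+1$ is the size-biased version of its posterior given $Y_t=y$. Hence $a(y+1)=E(\xi F|Y_t=y)/(du_y)$, and so
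$$a(y+1)-a(y)=\frac{\mathrm{Cov}(\xi,F|Y_t=y)}{du_y}.$$
By (5), $\mathrm{Var}(\xi|Y_t=y)=du_y+d^2u_y(u_{y+1}-u_y)$. The Cauchy–Schwarz inequality and (5) therefore yield
$$\mathcal E_t\le T\,E\big[F^2(1+Y_t)^{q-1}\{d^{-1}+u_{Y_t+1}(t)-u_{Y_t}(t)\}\big].$$

Given $Y_{t'}=j$, the variable $Y_t$ is binomial with success probability bounded away from $0$ and $1$. Its point probabilities are thus at most $C(1+j)^{-1/2}$. The increments $u_{y+1}-u_y$ are nonnegative, and their sum over $y\le j$ is at most $C(1+j)$ by (C.3). It follows that $\mathcal E_t\le C\|a\|_{(m-1/4),t'}^2$. Average this over the covariate values with $t'\ge T-\delta/2$, which have positive probability. We get $\mathcal E_t\le C\|a\|_{(m-1/4)}^2$.

Combining the two ranges of $t$ gives
$$\langle L^qa,a\rangle\ge\tfrac34\|a\|_{(m)}^2-C\|a\|_{(m-1/4)}^2.$$
This implies (12), since $C(1+y)^{2m-1/2}\le\frac14(1+y)^{2m}+C'$.

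Finally, $B(j^q\phi_k)$ lies in the space on which $s$ was projected. By (10),
$$\langle L^qa_k,a_k\rangle=\langle B(j^q\phi_k),a_k\rangle=\langle B(j^q\phi_k),s\rangle=\langle a_k,L^qs\rangle\le\|s\|\,\|L^qs\|.$$
The right side is finite because $|s|\le C(1+y)$. By (12), the sequence $a_k$ is bounded in every norm $\|\cdot\|_{(m)}$. It converges in $L^2$, and hence in every such norm by the Cauchy–Schwarz inequality. ∎

Replacing $x$ by $x-\bar x$ and rescaling $U$ changes neither $\ell_n(\beta)$ nor the function in (3). When $G_0$ is a point mass we make this replacement, so that $\Pi s=0$.

**Lemma 4.** *Assume (C.1) to (C.4) and fix an integer $q\ge4$. For every large $K$ there are functions $b(u)$ and $g(x,y)$ such that*
$$\int b\,dG_0=0,\qquad E\sum_yg\,f_{\beta_0,G}=0\ \text{ for every }G,$$
$$\|b\|_\infty+\|g\|_\infty\le e^{CK^4},\qquad\|Ab-\Pi s\|_{(2)}+\|g-\tilde s\|_{(2)}\le CK^{-q}.$$

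*Proof.* Put $w(j)=\exp\{-(j/K)^q\}$. Since $w(j)\le e^{-4j^2}$ for $j\ge2K^2$,
$$\sum_je^{3j^2}w(j)\le e^{CK^4}.\tag{13}$$
Let $W_t=\exp(-K^{-q}L_t^q)$, defined through finite sections of the triangular matrix $L_t$. By Lemma 1(i), $W_t=\mathcal T_{T/t}\,w\,\mathcal T_{t/T}$, where $w$ acts by multiplication.

Let $m=2$ or $m=-2-q$. By (6) and $\pi_t(y+1)\le C\pi_t(y)$, every finitely supported $\chi$ satisfies
$$\sum_y(1+y)^{2m}\pi_t(y)\,\chi\,L_t^q\chi\ge(2^{-q}-C\eta)\|\chi\|_{(m+q/2),t}^2-\|\chi\|_{(m),t}^2.$$
Choose $\delta\le T/3$ so that $C\eta\le2^{-q}$ for $t\ge T-\delta$. For these $t$, the operator $e^{-\tau L_t^q}$ has norm at most $e^\tau$ with respect to $\|\cdot\|_{(m),t}$. This holds on every finite section, and hence on the whole space. As $W_t-I=-\int_0^{K^{-q}}e^{-\tau L_t^q}L_t^q\,d\tau$, we obtain
$$\|(W_t-I)\chi\|_{(m),t}\le CK^{-q}\|\chi\|_{(m+q),t}\qquad(t\ge T-\delta).\tag{14}$$
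Let $\mathscr X_1=\{x:t(x)\ge T-\delta\}$, which has positive probability, and let $\mathscr X_2$ be its complement.

*Construction of $g$.* Define an operator that moves a function from $\mathscr X_2$ to $\mathscr X_1$:
$$V\chi(x,\cdot)=\frac{1_{\mathscr X_1}(x)}{P(\mathscr X_1)}\int_{\mathscr X_2}\mathcal T_{t(x')/t(x)}\,\chi(x',\cdot)\,dP(x').$$
Then $E(V\chi|N)=E(\chi1_{\mathscr X_2}|N)$, and $|V\chi(x,j)|\le C\sup_{x',\,y\le j}|\chi(x',y)|$.

Given $Y_t=y$, the $i$th factorial moment of $N-y$ is $(T-t)^iu_y\cdots u_{y+i-1}$. Hence $E\{(1+N)^{2m}|Y_t=y\}\le C(1+y)^{2m}$ for integers $m\ge0$. By Jensen's inequality, $V$ is bounded in each of these norms $\|\cdot\|_{(m)}$. Put
$$g=(I-V)(\tilde s\,1_{\mathscr X_2}1_{y\le K})+W(\tilde s\,1_{\mathscr X_1}+V\tilde s).$$

The first term has conditional mean zero given $N$. The second has conditional mean $w(N)E(\tilde s|N)$, which is zero because $\tilde s\perp\mathscr H$. At $\beta_0$ the law of $(x,y)$ given $N$ does not depend on the mixing distribution, so $g$ has mean zero under every $f_{\beta_0,G}$. The bound on $\|g\|_\infty$ follows from $|\tilde s|\le Ce^{y^2}$, Lemma 1(i) and (13). Finally,
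$$g-\tilde s=-(I-V)(\tilde s\,1_{\mathscr X_2}1_{y>K})+(W-I)(\tilde s\,1_{\mathscr X_1}+V\tilde s).$$
By (14), its $\|\cdot\|_{(2)}$ norm is at most $CK^{-q}\|\tilde s\|_{(2+q)}$.

*Construction of $b$.* If $G_0$ is a point mass, take $b=0$. Otherwise choose $k$ with $\|a_k-\Pi s\|_{(2)}\le K^{-q}$, and put $\phi=w\phi_k$. By (9),
$$\langle B_t(\phi-\phi_k),\chi\rangle_t=\langle B_t\phi_k,(W_t-I)\chi\rangle_t.$$
Duality and (14) with $m=-2-q$ give, for $t\ge T-\delta$,
$$\|B_t(\phi-\phi_k)\|_{(2),t}\le CK^{-q}\|B_t\phi_k\|_{(2+q),t}.$$
The left side is nondecreasing in $t$ on all of $[t_-,T]$, by Jensen's inequality and the monotonicity of $Y_t$. Averaging over $\mathscr X_1$ and using Lemma 3, we get $\|B\phi-\Pi s\|_{(2)}\le CK^{-q}$.

By (C.4), $G_0$ dominates a multiple of Lebesgue measure on a set $F\subset[0,u_*]$ of positive measure. The Remez inequality [2] states that a polynomial $Q$ of degree at most $J$ satisfies
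$$\sup_{[0,u_*]}|Q|\le(4u_*/|F'|)^J\sup_{F'}|Q|$$
for every $F'\subset[0,u_*]$ of positive measure. Apply it to the part of $F$ where $|Q|$ is at most twice its average over $F$, and expand $Q$ in Chebyshev polynomials. This shows that the absolute values of the coefficients of $Q$ sum to at most
$$C^J\int_{[0,u_*]}|Q|e^{-Tu}\,dG_0.$$

Take $J=\lceil K^4\rceil$. The numbers $\phi(j)\int u^je^{-Tu}dG_0$ are bounded by $Ce^{3j^2}w(j)\le e^{CK^4}$. By the Hahn–Banach theorem there is $b$, vanishing outside $[0,u_*]$, with $\|b\|_\infty\le e^{CJ}$ and
$$\int u^je^{-Tu}b\,dG_0=\phi(j)\int u^je^{-Tu}dG_0\qquad(j\le J).$$
Thus $\bar b(j)=E\{b(U)|N=j\}$ equals $\phi(j)$ for $j\le J$. Since $Ab=B\bar b$,
$$\begin{aligned}\|Ab-B\phi\|_{(2)}^2&\le2\|b\|_\infty^2E\{(1+N)^4;N>J,U\le u_*\}+2\sum_{j>J}(1+j)^4\phi(j)^2\\&\le e^{CJ}/J!+Ce^{-J}\le CK^{-2q}.\end{aligned}$$
As $P_0\Pi s=0$, the mean of $b$ is $O(K^{-q})$. Subtracting it completes the construction.

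The same moment matching, for a fixed finitely supported $\phi$ and $J\to\infty$, shows that the functions $Ab$ are dense in $\mathscr H$. ∎

We now turn to the likelihood. By (C.2) there are integers $M=M_n$ with
$$\log n\le M=n^{o(1)},\qquad P(y>M)\le n^{-10}.$$
Almost surely $\max_{i\le n}y_i\le M$ for large $n$. Put $h=\beta-\beta_0$ and $\mathscr B_n=\{\beta:|h|\le M^3/\sqrt n\}$. Call $(\beta,G)$ *fitted* if $G$ maximizes $\ell_n(\beta,\cdot)$.

For a fitted pair with $|h|\le1$, $G$ is supported on $[0,CM]$. Also, (1) gives
$$f_{\beta,G}(y_i|x_i)\ge\mathrm{Po}(y_i;y_i)/n\ge n^{-2}.\tag{15}$$

**Lemma 5.** *(i). Under (C.1) and (C.2), for every $\varepsilon>0$,*
$$\limsup_{n\to\infty}n^{-1}\Big\{\sup_{|h|\ge\varepsilon}\ell_n(\beta)-\ell_n(\beta_0,G_0)\Big\}<0\quad a.s.$$

*(ii). Under (C.1) to (C.3), the following holds almost surely for large $n$. We have $\ell_n(\beta)<\ell_n(\beta_0)$ outside $\mathscr B_n$, and every fitted pair with $\beta\in\mathscr B_n$ satisfies*
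$$d_H(f_{\beta,G},f_0)\le M^4/\sqrt n,\qquad\ell_n(\beta,G)-\ell_n(\beta,G_0)\le M^7.$$

*Proof.* (i). Suppose that $d_H(f_{\beta_k,G_k},f_0)\to0$, and let $U_k$ have law $G_k$. Along a subsequence the conditional probabilities converge for almost every $x$. By Laplace transforms, $U_ke^{x^\top\beta_k}$ then converges in law to $Ue^{x^\top\beta_0}$. Since $P(U>0)>0$, comparing two such points gives $(x-x')^\top(\beta_k-\beta_0)\to0$. By (C.1), $\beta_k\to\beta_0$. Hence the infimum $c_\varepsilon$ of $d_H^2(f_{\beta,G},f_0)$ over $|h|\ge\varepsilon$ and all $G$ is positive.

For fixed $j$, the probability $f_{\beta,G}(j|x)$ is a function of $x^\top\beta$ with total variation at most $2$. Its square root can therefore be approximated uniformly by a step function of $x^\top\beta$, with a number of steps that depends only on the accuracy. Slabs form a Vapnik–Chervonenkis class, so the functions $1_{y=j}\sqrt{f_{\beta,G}/f_0}$ obey a uniform strong law.

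Bound $\log(f_{\beta,G}/f_0)$ by $2(\sqrt{f_{\beta,G}/f_0}-1)$ for $y\le k$, and by $\log(1/f_0)\le C(1+y)^2$ for $y>k$. The upper limit in (i) is then at most $-c_\varepsilon+CE\{(1+y)^2;y>k\}$. This is negative for large $k$.

(ii). Write $f=f_{\beta,G}$, and apply (7) to $F=\frac121_{y\le M}\log\{(f+n^{-5})/f_0\}$. Since $P_0e^F\le1-\frac12d_H^2(f,f_0)+n^{-2}$, we obtain
$$\ell_n(\beta,G)-\ell_n(\beta_0,G_0)\le-n\,d_H^2(f,f_0)+CM^2\qquad(|h|\le1).\tag{16}$$

Let the pair be fitted, and put $\bar u=\int u\,dG/EU$. The conditional second moments of $y$ under $f$ and $f_0$ are at most $CM^2$. Comparing conditional means by the Cauchy–Schwarz inequality gives
$$CM^2d_H^2(f,f_0)\ge E(\bar ue^{x^\top h}-1)^2\ge\frac{\mathrm{Var}(e^{x^\top h})}{Ee^{2x^\top h}}\ge c|h|^2.$$
Together with (16) and (i), this proves the first assertion.

Jensen's inequality for the posterior of $U$, with (C.3), gives $\log(f_{\beta,G_0}/f_0)\ge h^\top s-C(1+y)|h|^2$. By the classical strong law and law of iterated logarithm, $\ell_n(\beta,G_0)-\ell_n(\beta_0,G_0)\ge-CM^6$ on $\mathscr B_n$. The remaining assertions follow from this and (16). ∎

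For heavy-tailed laws such as the lognormal, $M$ exceeds every power of $\log n$. We therefore need a sharper bound that discounts large counts. The perturbation $\tilde G$ below, and its regularized likelihood ratio, are of the kind used in [11] for mixtures without covariates.

**Lemma 6.** *Under (C.1) to (C.3), almost surely for large $n$, every fitted pair with $\beta\in\mathscr B_n$ satisfies*
$$\big\|\sqrt{f_{\beta,G}/f_0}-1\big\|_{(-2)}\le C\{(\log n)^{14}n^{-1/2}+|h|\}.$$

*Proof.* Let $k$ be one of the numbers $2^j(\log n)^{12}$, $j\ge0$, not exceeding $n^{1/3}$. Put
$$J=\lceil k^{7/6}\rceil,\quad\sigma=k^{-2/3},\quad\lambda=e^{x^\top\beta},\quad\lambda^+=\lambda+1/k,\quad\rho=\lambda/\lambda^+.$$
Then $1-\rho$ is of order $1/k$, so $\rho^J\le e^{-c\log^2n}$. Lemma 1(iii) applies whenever $y\le J$ and $|\theta-1|\le\sigma$.

Write $f=f_{\beta,G}$ and $\bar f=f_{\beta,G_0}$, and let $\Delta=\bar f-f$ and $\Delta^+=f_{G_0-G}(\cdot|\lambda^+)$. Define the positive measure
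$$d\tilde G=dG+\tfrac12e^{-u/k}(dG_0-dG).$$
Then $f_{\tilde G}(y|\lambda)=f+v/2$, where $v=\rho^y\Delta^+$. Put $\tilde f=f+v/2+n^{-5}$, and for fixed $x$ define the norm
$$|\chi|_*^2=\sum_{y\le J}\rho^y\chi(y)^2/\tilde f(y).$$

*The likelihood inequality.* The total mass of $\tilde G$ is $1+\frac12\sum_yv$. Comparing $G$ with the normalized version of $\tilde G$ gives
$$P_n\log\frac{f}{f+v/2}\ge-\frac12E\sum_yv.$$
By (15) and the bound on $\rho^J$, the left side differs from $P_nF$ by $O(n^{-3})$, where $F=1_{y\le J}\log\{(f+n^{-5})/\tilde f\}$. Now (7), with $\log P_0e^F\le P_0(e^F-1)$, yields
$$E\sum_{y\le J}v(f_0-\tilde f)/\tilde f\le CJ^2/n.$$
We have $f_0-\tilde f=(1-\rho^y/2)\Delta^++e$, where
$$e=(\Delta-\Delta^+)+(f_0-\bar f)-n^{-5}.$$
Thus $v(f_0-\tilde f)\ge\rho^y\{(\Delta^+)^2/4-e^2\}$, and
$$E|\Delta^+|_*^2\le CJ^2/n+4E|e|_*^2.\tag{17}$$

*The term $f_0-\bar f$.* By Lemma 1(iii), for $y\le J$,
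$$\tilde f\ge\tfrac12\rho^y\{f_{G_0}(y|\lambda^+)+n^{-5}\}\ge c\rho^y(f_0+\bar f).$$
Lemma 1(ii) then gives $|f_0-\bar f|_*^2\le C|h|^2$.

*The term $\Delta-\Delta^+$.* Let $\Phi(\theta)=f_{G_0-G}(\cdot|\theta\lambda^+)$ for $\theta\in[1-\sigma,1]$. Then $\Phi(1)=\Delta^+$ and $\Phi(\rho)=\Delta$. By thinning,
$$\Phi(\theta)(y)=\sum_j\mathrm{Bin}(y;j,\theta)\Delta^+(j),$$
where Bin denotes the binomial probability. Lemma 1(iii) gives, for $y\le J$,
$$\sum_j\mathrm{Bin}(y;j,\theta)\tilde f(j)=f_{\tilde G}(y|\theta\lambda)+n^{-5}/\theta\le C\tilde f(y).$$
Also $\sum_y\rho^y\mathrm{Bin}(y;j,\theta)=\{1-\theta(1-\rho)\}^j$. This is at most $C\rho^j$ for $j\le J$, and at most $e^{-c\log^2n}$ for $j>J$. Apply the Cauchy–Schwarz inequality to the terms with $j\le J$, and use $\tilde f\ge n^{-5}$ for the others. We get
$$|\Phi(\theta)|_*\le C|\Delta^+|_*+n^{-10}.$$

By Lemma 1(iv), each coordinate of $\Phi$ is analytic and bounded by $2e^2$ on the disc $|\theta-1|\le J^{-1/2}$. Since $\sigma J^{1/2}\to0$, the Taylor polynomial of degree $\lceil20\log n\rceil$ approximates $\Phi$ on $[1-\sigma,1]$ to within $n^{-10}$ in $|\cdot|_*$.

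Markov's inequality [2] bounds the derivative of a polynomial of degree $r$, on an interval of length $\sigma$, by $2r^2/\sigma$ times its maximum. It extends to vector polynomials by applying linear functionals. Therefore
$$|\Delta-\Delta^+|_*\le Ck^{-1/3}(\log n)^2|\Delta^+|_*+Cn^{-10}.$$
The coefficient on the right is at most $C(\log n)^{-2}$, so this term can be absorbed in (17). We conclude that
$$E|\Delta|_*^2\le C(J^2/n+|h|^2).$$

For $y\le k$ we have $\rho^y\ge c$ and $\tilde f\le f+\bar f+n^{-5}$. Using Lemma 1(ii) once more, we obtain
$$E\sum_{y\le k}(\sqrt f-\sqrt{f_0})^2\le C(k^{7/3}/n+|h|^2).$$
Insert the weight $(1+y)^{-4}$ and sum over the values of $k$. Counts beyond $n^{1/3}/2$ contribute $O(n^{-4/3})$. This proves the lemma. ∎

**Lemma 7.** *Under (C.1) to (C.4), for every $\gamma>0$, almost surely and uniformly in $\beta\in\mathscr B_n$,*
$$\ell_n(\beta)-\ell_n(\beta_0)=h^\top Z_n-\frac n2h^\top\tilde Ih+O\{(\log n)^{-\gamma}(1+n|h|^2)\}.\tag{18}$$

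*Proof.* Take $b$ and $g$ from Lemma 4, with $K=\lceil\log_2n\rceil^{1/5}$ and an integer $q\ge5(\gamma+14)$. Their supremum norms are $n^{o(1)}$. The function $\psi_0=s-Ab$ has mean zero, and
$$\|\psi_0-\tilde s\|_{(2)}+\|g-\tilde s\|_{(2)}\le C(\log n)^{-\gamma-14}.\tag{19}$$

Fix a fitted pair with $\beta\in\mathscr B_n$. All estimates below are uniform over such pairs. Write $\lambda,f,\bar f$ as in Lemma 6, and let $P$ denote expectation under $f$. Put $\dot f(y)=yf(y)-(y+1)f(y+1)$, so that
$$n^{-1}\partial_\beta\ell_n(\beta,G)=P_n(x\dot f/f),\qquad|\dot f|\le(y+CM)f.$$

*An approximate likelihood equation.* Let $r=\bar f/f$. By (1), $P_nr-1=\int D\,dG_0\le0$. By Lemma 5, $P_n\log r\ge-M^7/n$. Hence
$$\int|D|\,dG_0\le M^7/n,\qquad\sum_i(r_i-1-\log r_i)\le M^7.$$
In particular $r\le M^8$ at every observation. Since $\int b\,dG_0=0$,
$$P_n\{f_{bG_0}(y|\lambda)/f\}=\int bD\,dG_0=O(n^{-1+o(1)}).$$
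Put $J=M^2$ and define
$$\kappa=x\dot f-f_{bG_0}(\cdot|\lambda),\qquad\psi=\frac{1_{y\le J}\,\kappa}{\max(f,\bar f/M^8,n^{-5})}.$$
Then $\|\psi\|_\infty\le n^{o(1)}$. At the observations $\psi=\kappa/f$, by (15). Therefore
$$n^{-1}\partial_\beta\ell_n(\beta,G)=P_n\psi+O(n^{-1+o(1)}).\tag{20}$$

We claim that
$$E\sum_y|f\psi-\kappa|\le n^{-1+o(1)}.\tag{21}$$
The summand is at most $|\kappa|\le C(y+M)f+\|b\|_\infty\bar f$, and it vanishes outside three regions.

- On $y>J$, the contribution of $f$ is at most $e^{-cM^2}$. The mass of $\bar f$ there is at most $2P_0(y>J)+2d_H^2(\bar f,f_0)$.
- Where $y\le J$ and $f<\bar f/M^8$, we have $f+\bar f\le C(\sqrt f-\sqrt{\bar f})^2$.
- Where $y\le J$ and $\bar f/M^8\le f<n^{-5}$, we have $|\kappa|\le n^{-5+o(1)}$.

Lemmas 1(ii) and 5 now give (21). Since $\sum_y\kappa=0$, it follows that $P\psi=O(n^{-1+o(1)})$.

*Replacing $\psi$ by $\psi_0$.* Let $\chi=\psi-\psi_01_{y\le J}$, so that $\|\chi\|_\infty\le n^{o(1)}$. Note that $f_0\psi_0=x\dot f_0-f_{bG_0}(\cdot|t)$. Hence
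$$P_0|\chi|\le E\sum_{y\le J}\big\{|\psi||f_0-f|+|f\psi-\kappa|+|\kappa-f_0\psi_0|\big\}\le n^{-1/2+o(1)},$$
and so $\|\chi\|\le n^{-1/4+o(1)}$. For any function $a$ and any $m$, we have
$$|(P-P_0)a|\le2\|a\|_{(m)}\big\|\sqrt{f/f_0}-1\big\|_{(-m)}+E\sum_y|a|(\sqrt f-\sqrt{f_0})^2.\tag{22}$$

By (8), and by (22) with $m=0$, we get $(P_n-P)\chi=O(n^{-3/4+o(1)})$. The function $\psi_01_{y>J}$ vanishes at the observations and has $P$-mean $O(n^{-2})$. Thus
$$P_n\psi=P_n\psi_0-P\psi_0+O(n^{-3/4+o(1)}).\tag{23}$$

The function $\psi_0$ does not change on a block $2^{j-1}<n\le2^j$. Kolmogorov's maximal inequality, (19) and the Borel–Cantelli lemma give
$$P_n\psi_0=Z_n/n+O\{n^{-1/2}(\log n)^{-\gamma}\}\quad a.s.\tag{24}$$

*The bias.* Since $P_0\psi_0=P_0g=0$,
$$P\psi_0=Pg+(P-P_0)(\psi_0-g).$$
Apply (22) with $m=2$, together with (19) and Lemma 6. The last term of (22) is at most $n^{-1+o(1)}$, because $|\psi_0-g|\le n^{o(1)}(1+y)$ and the range $y>J$ is negligible under both laws. We obtain
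$$(P-P_0)(\psi_0-g)=O\{(\log n)^{-\gamma}(n^{-1/2}+|h|)\}.\tag{25}$$

The function $g$ has mean zero under $f_{\beta_0,G}$. Differentiating along the segment from $\beta_0$ to $\beta$ and summing by parts gives
$$Pg=\int_0^1E\sum_yy\{g(x,y)-g(x,y-1)\}\,f_{\beta_0+\tau h,G}(y|x)\,x^\top h\,d\tau.$$
By Lemmas 1(ii) and 5, each law in this integral is within Hellinger distance $n^{-1/2+o(1)}$ of $f_0$. Its conditional second moment is at most $CM^2$. Replacing it by $f_0$ therefore changes the integral by at most $n^{-1+o(1)}$. Since $P_0(\tilde ss^\top)=\tilde I$, (19) yields
$$Pg=P_0(gs^\top)h+O(n^{-1+o(1)})=\tilde Ih+O\{(\log n)^{-\gamma}|h|+n^{-1+o(1)}\}.\tag{26}$$

Combining (20) and (23) to (26), we find
$$\partial_\beta\ell_n(\beta,G)=Z_n-n\tilde Ih+O\{(\log n)^{-\gamma}(\sqrt n+n|h|)\}.\tag{27}$$

On $\mathscr B_n$, the profile $\ell_n(\beta)$ is a maximum of smooth functions with uniformly bounded gradients, so it is Lipschitz. Consider its restriction to the segment from $\beta_0$ to $\beta$. Wherever this restriction is differentiable, its derivative equals that of $\ell_n(\cdot,G)$ for any fitted $G$, because the latter touches it from below. Integrating (27) along the segment proves (18). ∎

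*Proof.* (Theorem 1) Let $\zeta=(x-Ex)y/t$. Then $E(\zeta|N)=0$, so $\zeta\perp\mathscr H$. Since $E\{(y-tU)y|x\}=tEU$,
$$E(\tilde s\zeta^\top)=E(s\zeta^\top)=EU\cdot\mathrm{Cov}(x).$$
This matrix is nonsingular, and hence so is $\tilde I$.

Let $\alpha\in\mathscr A_c$. By Lemma 5(ii) and continuity, the maximum over model $\alpha$ is attained, and all maximizers lie in $\mathscr B_n$. Put $\hat h=\hat\beta(\alpha)-\beta_0(\alpha)$ and $h^*=n^{-1}\tilde I_\alpha^{-1}Z_{n\alpha}$. The classical law of iterated logarithm gives $n|h^*|^2=O(\log\log n)$, so (18) applies at $h^*$ as well as at $\hat h$. Comparing the two values, we get
$$c\,n|\hat h-h^*|^2\le C(\log n)^{-\gamma}\{1+n|h^*|^2+n|\hat h-h^*|^2\}.$$
As $\gamma$ is arbitrary, (4) follows.

The central limit theorem gives asymptotic normality. By the multivariate law of iterated logarithm, the sequence $\tilde I^{-1/2}Z_n/\sqrt{2n\log\log n}$ is almost surely bounded and has the closed unit ball as its cluster set. This gives the last assertion. ∎

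*Proof.* (Theorem 2) By (4) and (18), every correct model satisfies
$$2\{\ell_n^*(\alpha)-\ell_n(\beta_0)\}=n^{-1}Z_{n\alpha}^\top\tilde I_\alpha^{-1}Z_{n\alpha}+o(1)=n^{-1}|Q_\alpha\tilde I^{-1/2}Z_n|^2+o(1)\quad a.s.$$
Here $Q_\alpha$ is the orthogonal projection on the span of the columns of $\tilde I^{1/2}$ indexed by $\alpha$. For $\alpha\subsetneq\alpha'$, the difference $Q_{\alpha'}-Q_\alpha$ is an orthogonal projection of rank $p_{\alpha'}-p_\alpha$. The central limit theorem and the cluster set just described prove all the assertions. ∎

*Proof.* (Theorem 3) Every $\beta$ in a wrong model satisfies $|\beta-\beta_0|\ge\min_{j\in\alpha_0}|\beta_{0j}|>0$. The result follows from Lemma 5(i). ∎

## 5. Discussion

Under (C.1) to (C.4), the usual treatment of nonparametric mixture deviances is justified. Differences between nested correct regression models are asymptotically chi-squared, with degrees of freedom that count only the covariates. The number of fitted support points does not enter the penalty. These conclusions hold for each fixed true distribution, and we make no claim of uniformity in $G_0$.

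Condition (C.4) is used only to construct the function $b$ in Lemma 4. It excludes, in particular, true mixing distributions with a finite number of atoms greater than one. Such laws lie on the boundary of the moment space, and we do not expect a normal limit for them in general. Without (C.4), Lemma 5 still gives the rate $n^{-1/2+o(1)}$. Together with (16), it also shows that $C_n=n^a$ is strongly consistent for every $0<a<1$. The smallest consistent penalty in that case remains open.

We have taken the covariates to be random and bounded, whereas [13] works with deterministic designs. Boundedness provides the latent count $N$ of which every observation is a thinning, so unbounded covariates would need a further idea. We also leave open the boundary case $C_n\sim\log\log n$ in Theorem 4.

## Appendix

*Proof.* (Lemma 1) (i). For $\theta,\theta'\in[0,1]$, the first identity describes two successive thinnings. It extends to all values because the matrix entries are polynomials.

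For the second identity, put $\theta=t/T$, so that $\eta=(1-\theta)/\theta$. The coefficient of $g(y)$ in $\mathcal T_\theta L_tg(j)$ is
$$\binom jy\theta^y(1-\theta)^{j-y}\{y+(j-y)\},$$
as required.

Finally, the $(j,y)$ entry of $\mathcal T_\theta$ is at most $1$ for $\theta\le1$. For $1<\theta\le3/2$, its modulus is at most $3^y\binom jy2^{-j}\le3^y$.

(ii). The squared Hellinger distance between Poisson laws with means $z$ and $z'$ is at most $(\sqrt z-\sqrt{z'})^2$. Squared Hellinger distance is jointly convex, so we may integrate over $G$.

(iii). Put $l=\log n$ and $\theta'=1+l(\theta-1)$. Then
$$\mathrm{Po}(y;\theta z)=\mathrm{Po}(y;z)^{1-1/l}\,\mathrm{Po}(y;\theta'z)^{1/l}\,(\theta/\theta'^{1/l})^y.$$
The second factor is at most $1$. The third is at most $\exp\{yl(\theta-1)^2\}\le e$. The first is at most $e^5\{\mathrm{Po}(y;z)+n^{-5}\}$, as one sees by separating the cases $\mathrm{Po}(y;z)\ge n^{-5}$ and $\mathrm{Po}(y;z)<n^{-5}$.

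(iv). We have
$$|\mathrm{Po}(y;\theta z)|=\mathrm{Po}(y;z\,\mathrm{Re}\,\theta)\,(|\theta|/\mathrm{Re}\,\theta)^y\le(1+4/J)^{y/2}\le e^2.\qquad∎$$

*Proof.* (Lemma 2) We use moment matching, as in [4, 15]. Let $y\le J+1$ and $\lambda\in\Lambda$. Since $\mathrm{Po}(y;z)\le2^ye^{-z/2}$, there is $C_1$ such that $\mathrm{Po}(y;u\lambda)\le n^{-30}$ for $u>C_1J$.

On $[0,C_1J]$, replace $e^{-u\lambda}$ by its Taylor polynomial of degree $\lceil C_2J\rceil$. For large $C_2$, this changes $\mathrm{Po}(y;u\lambda)$ by at most $n^{-30}$. The result is a polynomial of degree $O(J)$ in $u/(C_1J)$, and the absolute values of its coefficients sum to at most $e^{CJ}$.

It therefore suffices to fix the first $O(J)$ numbers
$$\int_{[0,C_1J]}\{u/(C_1J)\}^j\,dG(u)\in[0,1]$$
to accuracy $e^{-CJ}$, and to fix $\beta$ to accuracy $n^{-20}$. This partitions the index set into at most $e^{CJ^2}$ classes of mutually $J$-close pairs. Choose one function from each class.

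For each chosen function, Markov's inequality applied to $\exp(nP_nF)$ gives (7), and Bernstein's inequality [17, Lemma 19.32] gives (8). The exceptional probability is at most $3e^{-C'J^2}$, where $C'$ can be made as large as we please by enlarging the constants in (7) and (8). A union bound handles all the chosen functions. Every other function is uniformly within $n^{-2}$ of one of them, which completes the proof. ∎
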